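# Exact Rates for an Idealized Polyak Method with Momentum and its Failure to Adapt to Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IAM method of Gower et al. (2025) adds momentum to an idealized stochastic Polyak step size, and its last iterate is optimal on convex Lipschitz problems. No improved rate was given for strongly convex problems. We show that there is none: with the proposed momentum schedule, the worst-case error is still of order $T^{-1/2}$. Under quadratic growth we then determine the worst-case error of every regular schedule, up to absolute constants. The rate is not monotone in the amount of momentum, and the best schedule gives $T^{-3/4}$. Finally, resetting the momentum at times $1,2,4,\dots$ restores the optimal $1/T$ rate without tuning.

## 1 Introduction

We study the problem
$$x_*\in\operatorname*{argmin}_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E_\xi[f_\xi(x)],\tag{1}$$
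where every loss $f_\xi$ is convex and the values $f_\xi(x_*)$ are known.

The appeal of the Polyak step size is that one rule suits many function classes. Gower et al. (2025) proved this for a stochastic version, SPS\*, on Lipschitz, smooth and strongly convex problems. To obtain last-iterate guarantees they introduced a momentum version, IAM. Its two strongly convex entries in their Table 1 have no rate.

Here we show that the missing Lipschitz entry cannot be filled with the rate of SPS\*, and we compute how far a change of momentum schedule can improve it.

### 1.1 The IAM Method

Let $f_t$ be the loss sampled at time $t$, and let $g_t\in\partial f_t(x_t)$. At a kink the oracle may return any subgradient. Starting from $z_0=x_0$, IAM iterates
$$\eta_t=\frac{\big[f_t(x_t)-f_t(x_*)+\langle g_t,z_t-x_t\rangle\big]_+}{\|g_t\|^2},\quad z_{t+1}=z_t-\eta_tg_t,\quad x_{t+1}=\frac{\lambda_{t+1}x_t+z_{t+1}}{1+\lambda_{t+1}},\tag{2}$$
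with $\eta_t=0$ if $g_t=0$. Our index on $z$ is shifted by one from the original. The choice $\lambda_t=0$ gives SPS\*, and the last-iterate theorems of Gower et al. use $\lambda_t=t$.

Write $\Lambda_t=1+\lambda_t$, with $\lambda_0=0$. We call a schedule *regular* if $\lambda_1\le1$, $\lambda_t$ is nondecreasing, and $\lambda_t/t$ is nonincreasing. Examples are $0$, $t/4$, $\min\{t,9\}$, and $t^\alpha$ for $\alpha\in[0,1]$.

Our hypotheses are those of their strongly convex analysis of SPS\* (Appendix B.6). On the ball of radius $\|x_0-x_*\|$ around $x_*$,
$$\mathbb E_\xi\|g_\xi(x)\|^2\le G^2,\tag{3}$$
$$f(x)-f(x_*)\ge\tfrac\mu2\|x-x_*\|^2.\tag{4}$$
Condition (4), quadratic growth, follows from $\mu$-strong convexity. Together, (3) and (4) force $\|x_0-x_*\|\le2G/\mu$.

**Table 1.** Order of the worst-case error $\mathbb Ef-f(x_*)$ under (3). New entries are in bold. The first row combines two results of Gower et al.

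| Method | Convex | Quadratic growth |
|---|---|---|
| SPS\*, average of last half | $T^{-1/2}$ | $T^{-1}$ |
| IAM, $\lambda_t=t$ | $T^{-1/2}$ | $\boldsymbol{T^{-1/2}}$, **even if strongly convex** |
| IAM, $\lambda_t=\sqrt t$ | $\boldsymbol{T^{-1/4}}$ | $\boldsymbol{T^{-3/4}}$, **best among regular schedules** |
| IAM with resets | $\boldsymbol{T^{-1/2}}$ | $\boldsymbol{T^{-1}}$ |

### 1.2 Related Work and Contributions

**Polyak step sizes.** Adaptivity to strong convexity was shown by Hazan & Kakade (2019) in the deterministic setting, and by Pedregosa & Schaipp (2023) and Gower et al. (2025) for SPS\*. Wang (2025) proves minimax optimality of the deterministic method under error bounds.

**Polyak step sizes with momentum.** The averaging form of momentum in (2) was analyzed by Sebbouh et al. (2021). With learning rates that use $\mu$, its last iterate has rate $1/T$ (Defazio & Gower, 2021). Oikonomou et al. (2025) extend the convex guarantee of IAM to Schedule-Free SGD. For a different heavy-ball Polyak method, Zhang et al. (2026) prove linear convergence to a neighborhood on strongly convex problems.

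*Contributions.* Theorem 2.2 shows that the convex rate of IAM is already tight on strongly convex problems. Theorem 3.1 gives matching upper and lower bounds for all regular schedules under (4). To our knowledge, no such lower bounds were known for IAM.

**Last-iterate lower bounds.** Harvey et al. (2019) show that the subgradient method loses a logarithmic factor, and Li et al. (2022) extend this to constant momentum. Goujaud et al. (2023) use cycles to rule out acceleration of heavy ball. These results concern predetermined step sizes. We borrow the use of fresh orthogonal coordinates from Nemirovski & Yudin (1983). We also prescribe a trajectory first and interpolate a function afterwards, as in Taylor et al. (2017).

*Contributions.* Our gaps are polynomial and concern an adaptive step size. The new ingredient is a trajectory on which $z_t$ keeps rotating at almost constant distance from $x_*$ while its average $x_t$ converges.

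**Restarts.** Doubling epochs (Hazan & Kale, 2014) and momentum restarts (O'Donoghue & Candès, 2015) are standard tools.

*Contributions.* Theorem 4.1 shows that they repair IAM without using any problem constant.

## 2 IAM on Strongly Convex Problems

It helps to view IAM as a moving particle. Put $x_*=0$. For a nonzero regular schedule define $W_0=w_0=1$, $W_t=W_{t-1}\Lambda_t/\lambda_t$ and $w_t=W_t-W_{t-1}=W_t/\Lambda_t$. Then
$$y_t:=W_tx_t=\sum_{r\le t}w_rz_r.\tag{5}$$
So $y_t$ is a position and $z_t$ is a velocity. Each step projects the velocity onto a halfspace containing $0$. Strong convexity is felt at $x_t$, which can be small even when $z_t$ is large, provided $z_t$ keeps changing direction.

### 2.1 A Planar Example

**Proposition 2.1 (Planar example).** Run IAM with $\lambda_t=t$ from $x_0=(1,0)$ on the strongly convex function
$$f(x)=\max\big\{\|x\|,\ \langle(2,\tfrac12),x\rangle-\tfrac9{10}\big\}+\tfrac12\|x\|^2.$$
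Then $f(x_t)-f(x_*)\ge\frac13(t+1)^{-3/4}$ for all $t\ge1$.

*Proof.* The first step gives $z_1=(89,-16)/185$, whose norm is below $1/2$. Hence $\|x_t\|\le3/4$ for $t\ge1$, and there the affine piece is inactive. From then on $g_t$ is parallel to $y_t$, so $|\det(y_t,z_t)|=|\det(y_t,z_{t+1})|=J:=16/185$ is conserved.

The halfspace at step $t$ is $\{z:\langle g_t,z\rangle\le\|x_t\|^2/2\}$, so $\langle y_t,z_{t+1}\rangle\ge0$ by induction. Therefore $\|y_{t+1}\|^2\ge\|y_t\|^2+J^2/\|y_t\|^2$. Since $\|y_1\|\ge1$, we get $\|y_t\|^4\ge2J^2(t+1)$. Finally, $f(x_t)\ge\|y_t\|/(t+1)$. ∎

Without momentum, the Polyak method converges linearly on this function.

### 2.2 Lower Bound for Linear Schedules

In this example, conservation of angular momentum forces the particle to slow down. In higher dimension it can keep its speed.

**Theorem 2.2 (Strongly convex setting).** Let the schedule be regular, with $\lambda_t\ge at$ for some $a>0$. For all $G,\mu>0$ and $T\ge1$ there is a deterministic, $\mu$-strongly convex problem satisfying (3) on which
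$$f(x_T)-f(x_*)\ge\frac{c\,G^2}{\mu\sqrt T},\qquad\|x_T-x_*\|^2\ge\frac{c\,G^2}{\mu^2T^{2/3}}.$$
The constant $c>0$ depends only on $a$.

The proof is in Appendix B. For $\lambda_t=t$, the convex bound of Gower et al. (Theorem 3.2) is at most $2G^2/(\mu\sqrt{T+1})$. So strong convexity improves the worst case by at most a constant factor. By contrast, SPS\* satisfies $\mathbb E\|x_T-x_*\|^2=O(G^2/(\mu^2T))$.

**Corollary 2.3.** No regular schedule gives IAM a worst-case error $O(G^2/(\mu T))$ on $\mu$-strongly convex problems satisfying (3).

*Proof.* The ratio $\lambda_t/t$ decreases to a limit. If the limit is positive, use Theorem 2.2. If it is zero, use the lower bound $cG^2/(\mu\sqrt{T\Lambda_T})$ of Remark D.1. ∎

## 3 Exact Rates for Every Regular Schedule

Let $\mathcal E_T$ be the supremum of $\mathbb Ef(x_T)-f(x_*)$ over all dimensions and all problems satisfying (3), (4) and $\|x_0-x_*\|\le D$. Define
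$$\omega_t(R)=\min\big\{R^2,\ R^{2/3}\Lambda_t^{-4/3}\big\},$$
and let $R_T\in(0,1]$ be the unique solution of $\sum_{t=0}^T\omega_t(R_T)=1$.

**Theorem 3.1 (Quadratic growth setting).** For every regular schedule, all $G,\mu,D>0$ and all $T\ge1$,
$$\mathcal E_T\asymp\frac{G}{\sqrt{\Lambda_T}}\,\min\Big\{D,\ \frac G\mu R_T\Big\},$$
with absolute constants. Deterministic problems attain the lower bound.

The proofs are in Appendices C and D. The following heuristic, with $G=\mu=1$, explains the formula.

A velocity of size $R$ that turns once every $N\le\Lambda_t$ steps loses a fraction $N^{-2}$ of its size per step. Its average has size $\rho=RN/\Lambda_t$, so (4) forces an error $\rho^2$. Sustaining this error costs a further fraction $\rho^4/R^2$ per step. Balancing the two costs gives $R^{2/3}\Lambda_t^{-4/3}$, while not turning at all costs $R^2$. Thus $R_T$ is the largest speed that can survive until time $T$.

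**Corollary 3.2 (Best schedule).** Let $D\ge G/\mu$. Every regular schedule, even one chosen with knowledge of $T$, has $\mathcal E_T\ge c\,G^2\mu^{-1}T^{-3/4}$. For $\lambda_t=t^\alpha$, the order of $\mu\mathcal E_T/G^2$ is:

| $0\le\alpha\le\frac12$ | $\frac12\le\alpha<\frac34$ | $\alpha=\frac34$ | $\frac34<\alpha\le1$ |
|---|---|---|---|
| $T^{-(1+\alpha)/2}$ | $T^{-3(1-\alpha)/2}$ | $T^{-3/8}(\log T)^{-3/2}$ | $T^{-\alpha/2}$ |

*Proof.* Clearly $R_T\ge(T+1)^{-1/2}$. With $n=(T+1)/\Lambda_T$, regularity gives $\Lambda_t\ge(t+1)/n$ for $t\le T$. Hence
$$1\le\int_0^\infty\min\{R_T^2,\,R_T^{2/3}(n/t)^{4/3}\}\,dt=4nR_T.$$
The geometric mean of the two bounds gives $R_T\ge\frac12\sqrt{\Lambda_T}\,(T+1)^{-3/4}$. In the four listed cases, evaluating the sum shows that $R_T$ has order $T^{-1/2}$, $T^{2\alpha-3/2}$, $(\log T)^{-3/2}$ and $1$, respectively. ∎

As $\alpha$ increases, the exponent rises from $1/2$ to $3/4$, falls to $3/8$, and returns to $1/2$. For $2/3<\alpha<1$, momentum is worse than no momentum.

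Letting $\mu\to0$ shows that the convex rate is $GD/\sqrt{\Lambda_T}$. So the regular schedules that are optimal on convex problems are exactly those covered by Theorem 2.2.

## 4 Recovering Adaptivity with Resets

Our examples rely on $z_t$ staying much farther from $x_*$ than $x_t$. A logarithmic number of resets prevents this.

**Algorithm 1 (IAM with resets).** Run (2) with $\lambda_t=t/4$. When $t\in\{1,2,4,8,\dots\}$, replace the update of $z$ by $z_{t+1}=x_t$.

**Theorem 4.1 (Convergence with resets).** Let $D=\|x_0-x_*\|$. Suppose that $\mathbb E\|g_\xi(x)\|^2\le A(f(x)-f(x_*))+B$ on the ball of radius $D$ around $x_*$. Then, for an absolute constant $C$ and every $T\ge1$,
$$\mathbb Ef(x_T)-f(x_*)\le C\Big(\frac{AD^2}T+\frac{\sqrt BD}{\sqrt T}\Big).$$
If (4) also holds, then
$$\mathbb Ef(x_T)-f(x_*)\le C\Big(\frac{A^2D^2}{\mu T^2}+\frac B{\mu T}\Big).$$

The proof is in Appendix E. The Lipschitz case is $A=0$, $B=G^2$. The $L$-smooth case is $A=2L$, $B=2L(f(x_*)-\mathbb E\inf f_\xi)$. There the first bound also avoids the $\log T$ in Theorem 3.3 of Gower et al.

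## 5 Limitations

Our lower bounds use non-smooth functions and, except in Proposition 2.1, a dimension that grows with $T$. Theorem 3.1 is exact under quadratic growth. For sublinear schedules, the smaller class of strongly convex functions may have better exponents, although Corollary 2.3 excludes $1/T$.

## A Auxiliary Lemmas

Throughout, $x_*=0$ and $f(x_*)=0$. Regularity implies that $\lambda_t\le\Lambda_{t-1}$ and that $\Lambda_t/(t+1)$ is nonincreasing. For a nonzero schedule it also gives
$$1\le w_t/w_{t-1}=\Lambda_{t-1}/\lambda_t\le1+1/\lambda_t.$$

The first lemma is the basic step in the analysis of Gower et al.

**Lemma A.1.** Let $F_t=\mathbb Ef(x_t)$ and $\sigma_t^2=\mathbb E[\|z_t\|^2-\|z_t-\eta_tg_t\|^2]$. With or without resets, all iterates have norm at most $\|x_0\|$, and
$$\mathbb E\|\eta_tg_t\|^2\le\sigma_t^2,\qquad\Lambda_tF_t-\lambda_tF_{t-1}\le\sigma_t\sqrt{\mathbb E\|g_t\|^2}.$$

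*Proof.* The point $z_t-\eta_tg_t$ is the projection of $z_t$ onto a halfspace containing $0$. This gives the first two claims. Since $z_t-x_t=\lambda_t(x_t-x_{t-1})$, convexity shows that the expression inside the bracket in (2) has mean at least $\Lambda_tF_t-\lambda_tF_{t-1}$. It is also at most $\|g_t\|\,\|\eta_tg_t\|$. Apply Cauchy–Schwarz. ∎

**Lemma A.2.** Let $z_{t+1}=z_t-\eta_tg_t$ with $\eta_t\ge0$ and $g_t\ne0$, and let $x_t$ be the averages in (2). Put $\ell_t(x)=\langle g_t,x-z_{t+1}\rangle$. Suppose $f$ is convex, $\min f=f(0)=0$, $f\ge\ell_t$ and $f(x_t)=\ell_t(x_t)$ for all $t$. Then these sequences are a run of IAM on $f$.

*Proof.* We have $g_t\in\partial f(x_t)$, and the bracket in (2) equals $\ell_t(z_t)=\eta_t\|g_t\|^2$. ∎

For $p,q>0$, running IAM on $x\mapsto pf(qx)$ from $x_0/q$ produces $x_t/q$. So in the lower bounds it suffices to keep $G$ and $1/\mu$ bounded by constants.

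## B Proof of Theorem 2.2 about Strongly Convex Problems

We fix parameters in the order $M,\epsilon,t_0,Z,\mu$. Constants may depend on $a$ and on these parameters, but never on $T$. Time is divided into periods. Below, $k$ is the period of the step under discussion, and $o(1)$ refers to $k\to\infty$, uniformly in $T$.

**Step 1: the trajectory.** Take a smooth $\psi$ supported in $[0,1]$ with $\int\psi^2=1/2$. In $L^2(\mathbb R)$ put
$$\Psi(\tau)=\psi(\cdot-\tau),\qquad v(\tau)=\Psi(\tau+1)-\Psi(\tau),\qquad K(\tau)=\langle v(0),v(\tau)\rangle.$$
Then $\|v(\tau)\|=1$, and $K$ is smooth, vanishes outside $[-2,2]$, and is below $1$ except at $0$. Fix $\bar\tau\in(0,\frac12)$ and $\beta\in(0,\frac18)$ such that
$$\langle v'(0),v'(\tau)\rangle\ge\tfrac12\|v'(0)\|^2\ \text{ for }|\tau|\le\bar\tau,\qquad K(\tau)\le1-4\beta\ \text{ for }|\tau|\ge\bar\tau.$$
Only finitely many vectors will be used, so the example is finite-dimensional.

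The target error in period $k\ge1$ is
$$\delta_k=k^{-1.65}+T^{0.05}(k^3+T)^{-0.55}.$$
This sequence decreases, while $k^{1.65}\delta_k$ increases. Also $k^3\delta_k^2\le4$ and $\sum_kk^2\delta_k^2\le C$.

Let $M$ be a large integer, $\epsilon\le1/(4M)$, and $\alpha_k=\epsilon k^3\delta_k^2$. During period $k$ a phase $\tau_s$ moves from $k$ to $k+1$ by increments $\theta_s=\tau_{s+1}-\tau_s$. It first takes $k^2$ *slow* steps of size $\alpha_k/k^2$, and then $Mk^2$ equal *fast* steps. Thus
$$s+1\asymp k^3,\qquad W_s\asymp w_sk^3,\qquad\tfrac12\epsilon k\delta_k^2\le\theta_s\le1/(Mk^2).$$

Let $e_i,e_i'$ be additional orthonormal vectors, orthogonal to $L^2(\mathbb R)$. Step $s$ creates a *tag* $\delta_ke_s$, which is alive at times $s<r\le s+10Mk^2$. At most one tag expires at each step. Define
$$z_t=S_t\,v(\tau_t)+(\text{sum of the tags alive at time }t)+Z\sum_{i=t}^{t_0}e_i'.$$
We call the last sum the start-up term. The speeds are defined backwards by $S_{T+1}=1$ and
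$$S_s=\frac{S_{s+1}^2+\delta_k^2+b_s}{S_{s+1}K(\theta_s)},\qquad b_s=\frac{\theta_s}{k^3\delta_k}.$$
With $d_s=z_s-z_{s+1}$, this choice gives exactly
$$\langle d_s,z_{s+1}\rangle=b_s.\tag{6}$$

**Step 2: estimates.** We have $K(\theta)\ge1-C\theta^2$. The sums over all steps of $\theta_s^2$, $\delta_k^2$ and $b_s$ are bounded. Hence $1\le S_s\le C$, with $C$ independent of $\epsilon$, and
$$0\le S_s-S_{s+1}\le C(\theta_s^2+\delta_k^2+b_s)=o(\theta_s).$$
Both $S_s$ and $w_s$ change by a relative amount $O(1/k)$ over a period. The $L^2$ component of $d_s$ is
$$-S_s\theta_s\big(v'(\tau_s)+o(1)\big).\tag{7}$$

We next show that
$$\|x_s\|\le C/k.\tag{8}$$
Let $P_j$ be the sum of $w_rS_r\Psi(\tau_r)$ over a complete period $j$, and let $\mathsf U$ be translation by one. With $w,S$ evaluated at the start of the period, a Riemann sum gives
$$P_j=wSj^2\,\mathsf U^j\Phi(\alpha_j)+O(wj),\qquad\Phi(\alpha)=\int_0^1\big[\Psi(\alpha p)+M\Psi(\alpha+(1-\alpha)p)\big]dp.$$
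Since $\Phi$ is Lipschitz and $|\alpha_{j+1}-\alpha_j|=O(1/j)$, we get $\|\mathsf UP_j-P_{j+1}\|=O(wj)$. Period $j$ contributes $\mathsf UP_j-P_j$ to (5). So the complete periods telescope to a vector of norm $O(w_sk^2)$.

The current period contributes the same order. So do the tags, because they are orthogonal and square-summable. The start-up term contributes $O(1)$. Dividing by $W_s$ proves (8).

Now let $s>t_0$ and $L_s=S_s^2\theta_sw_sMk^2$. Uniformly in $t$,
$$\langle d_s,y_t\rangle=L_s\big(K(\tau_t-\tau_s)+O(1/M)+o(1)\big),\tag{9}$$
where the constant in $O(1/M)$ is absolute. Indeed, only indices with $|\tau_r-\tau_s|\le3$ contribute to the $L^2$ part. By (7), each contributes $S_s^2\theta_sw_s(K'(\tau_r-\tau_s)+o(1))$. The fast steps form a Riemann sum for $Mk^2\int K'$. The slow steps are $O(k^2)$ in number and cover phase length $O(1/M)$. The tags contribute $O(w_sk^2\delta_k^2)=o(L_s)$.

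Fix $M$ so that the $O(1/M)$ term is at most $\beta/2$. Put $J_s=\langle d_s,y_s\rangle-W_sb_s$. Since $W_sb_s=O(k^{-0.35}L_s)$, for large $t_0$ we obtain
$$(1-\beta)L_s\le J_s\le2L_s,\qquad\langle d_s,y_t\rangle\le(1-2\beta)J_s\quad\text{if }|\tau_t-\tau_s|\ge\bar\tau.\tag{10}$$

**Step 3: values and gradients.** Call the first $\lceil k^2/2\rceil$ slow steps of period $k$ its *climbing* steps. Set $\kappa_r=\delta_k$ on these steps and $\kappa_r=k^{-3}$ on the others, with the one exception $\kappa_0=3W_{t_0}$. Define
$$u_t=\sum_{r\le t}w_r\kappa_r,\qquad h_t=u_t/W_t,\qquad\gamma_s=u_s/J_s,\qquad g_s=\gamma_sd_s.$$
By (6), $\ell_s(x)=\langle g_s,x\rangle-\gamma_sb_s$ and $\ell_s(x_s)=h_s$.

Summing over the periods from $k/2$ to $k$ gives $h_s\ge c\delta_k$, with $c$ independent of $\epsilon$ and $t_0$. The bound $\delta_j\le(k/j)^{1.65}\delta_k$ gives $h_s\le C\delta_k$. So for $s>t_0$,
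$$c\,k\delta_k/\theta_s\le\gamma_s\le C\,k\delta_k/\theta_s,\tag{11}$$
again with $c$ independent of $\epsilon$ and $t_0$. Together with $\|d_s\|\le C(\theta_s+\delta_k)$ and (8), this gives
$$\|g_s\|\le C,\qquad\gamma_sb_s\ge c\|x_s\|^2,\qquad h_s\ge c\|x_s\|^2.\tag{12}$$
For $s\le t_0$ we have $\langle d_s,y_t\rangle=Z^2W_{\min(s,t)}+O(1)$, uniformly in $t$ and $Z$. Thus $J_s>0$ for large $Z$, and (12) holds for these steps too.

It remains to prove that, for all $s\ne t$,
$$h_t-\ell_s(x_t)\ge c\|x_t-x_s\|^2.\tag{13}$$

**Step 4: start-up steps and distant pairs.** By (12), it is enough here to show that $\langle g_s,y_t\rangle\le(1-c)u_t$.

If $s\le t_0$, then $\langle g_s,y_t\rangle=u_sW_{\min(s,t)}/W_s+O(Z^{-2})$. The sequence $u_t$ increases strictly. The sequence $h_t$ decreases strictly up to time $t_0$, because there $\kappa_t\le2<3\le h_{t-1}$. These finitely many gaps are bounded below independently of $T$, so a large $Z$ suffices.

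If $s>t_0$ and $|\tau_t-\tau_s|\ge\bar\tau$, then (10) gives $\langle g_s,y_t\rangle\le(1-2\beta)u_s$. This settles $t>s$. It also settles $t<s$ within twenty periods of $s$, where $u_t=(1-o(1))u_s$. For earlier $t$, the inner product is zero.

**Step 5: close pairs.** Let $s>t_0$ and $|\tau_t-\tau_s|<\bar\tau$. For $j\ne s$ between $t$ and $s$, the steps $d_j$ and $d_s$ share no tag. Hence (7) gives
$$\langle d_s,d_j\rangle\ge c\theta_s\theta_j,\qquad\|d_s\|^2\ge c\theta_s^2+\delta_k^2.$$
Write $z_r-z_{s+1}$ as a sum of steps and use (11). For $r$ between $t$ and $s$, we obtain
$$-\ell_s(z_r)\ge ck\delta_k(\tau_r-\tau_{s+1})\quad(r>s),\qquad\ell_s(z_r)\ge ck\delta_k(\tau_{s+1}-\tau_r)+\gamma_s\delta_k^2\quad(r\le s).\tag{14}$$
Each phase increment contributes at least $c\epsilon k^2\delta_k^3\ge c\epsilon k^{-2.95}$ to these bounds. This dominates $k^{-3}$ when $t_0$ is large.

For $r\le s$ we claim that $\ell_s(z_r)\ge2\kappa_r$. There are three cases.

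- If $r$ is not a climbing step, one phase increment suffices.
- If $r$ is a climbing step and $s$ is a slow step of the same period, then $\gamma_s\delta_k^2\ge c\delta_k/\epsilon$. We fix $\epsilon$ so that this is at least $2\delta_k$.
- Otherwise, half of a slow phase lies between $r$ and $s$. Then (14) gives at least $c\epsilon k^4\delta_k^3\ge c\epsilon k^{0.7}\delta_k$, which suffices for large $t_0$.

Now $W_t(h_t-\ell_s(x_t))=\sum_{r\le t}w_r(\kappa_r-\ell_s(z_r))$, and this sum vanishes at $t=s$. Moving away from $s$ in either direction, the $i$-th step increases it by at least $cw_sk^{-3}i$. Therefore $h_t-\ell_s(x_t)\ge c(t-s)^2k^{-6}$. Since $\|x_r-x_{r-1}\|\le C/\Lambda_r\le Ck^{-3}$, inequality (13) follows.

**Step 6: the function.** For a small constant $\mu>0$ let
$$f(x)=\max\Big\{\tfrac\mu2\|x\|^2,\ \max_{s\le T}\big[\ell_s(x)+\tfrac\mu2\|x-x_s\|^2\big]\Big\}.$$
This function is $\mu$-strongly convex. By (12) and (13), $f(0)=0$, $f(x_t)=\ell_t(x_t)$, and its subgradients are bounded by a constant on the ball of radius $\|x_0\|$. Lemma A.2 applies, and $f(x_T)=h_T\ge cT^{-1/2}$.

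Finally, for $T>t_0$, the main term of (9) at $s=t=T$ comes from the component (7), whose norm is $O(\theta_T)$. So $\|y_T\|\ge cw_Tk^2$, that is, $\|x_T\|\ge cT^{-1/3}$. For $T\le t_0$, use $\|x_T\|\ge f(x_T)/C$. ∎

## C Proof of the Upper Bound in Theorem 3.1

Normalize $G=\mu=1$. Multiply the last inequality of Lemma A.1 by $2F_t$ and use Young's inequality to get
$$(\Lambda_t+\tfrac12)F_t^2\le\lambda_tF_{t-1}^2+2\sigma_t^2.$$
Let $V_t=\Lambda_tF_t^2+3\,\mathbb E\|z_{t+1}\|^2$ and $V_{-1}=3\|x_0\|^2\le12$. Since $\lambda_t\le\Lambda_{t-1}$,
$$V_{t-1}-V_t\ge q_t^2:=\tfrac12F_t^2+\sigma_t^2.$$
Thus $F_T\le\sqrt{V_T/\Lambda_T}$ and $V_T\le3D^2$. These two bounds do not use (4). It remains to show that $\sqrt{V_T}\le CR_T$.

**Claim.** For $R>0$, let $I=\{0\le t\le T:R^2\le V_t<4R^2\}$. Then $\sum_{t\in I}\omega_t(R)\le C$.

We may assume that $R\le4$. Cut the interval $I$ into consecutive blocks, where a block starting at $n$ has length $3m$ and
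$$m=\big\lceil\min\{\Lambda_n,(\Lambda_n^2/R)^{1/3}\}\big\rceil.$$
Then $c\sqrt{\Lambda_n}\le m\le2\Lambda_n$. On the block, $\Lambda_t\le7\Lambda_n$ and $\omega_t(R)\le\omega_n(R)\le C/m^2$. In particular, the first block and the possibly incomplete last block contribute $O(1)$.

For any other block put $Q=\frac1m\sum q_t^2$. Choose $i$ in its first third and $j$ in its last third with $q_i^2,q_j^2\le Q$. We can write $x_j=(1-p)x_i+p\bar z$, where $p\ge cm/\Lambda_n$ and $\bar z$ is a convex combination of $z_{i+1},\dots,z_j$.

By (4), $x_i$ and $x_j$ have root-mean-square norm at most $CQ^{1/4}$. By Lemma A.1, $z_{j+1}-\bar z$ has root-mean-square norm at most $Cm\sqrt Q$. Also $\sqrt{\Lambda_j}F_j\le Cm\sqrt Q$. Hence
$$R\le\sqrt{V_j}\le C\Big(\frac{\Lambda_n}mQ^{1/4}+m\sqrt Q\Big).$$
It follows that
$$Q\ge c\min\{R^4m^4/\Lambda_n^4,\ R^2/m^2\}\ge cR^2\omega_n(R).$$
The sum of $mQ$ over these blocks is at most $4R^2$, which proves the claim.

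Apply the claim with $R=2^j\sqrt{V_T}$ for $j\ge0$, and use $\omega_t(pR)\ge p^{2/3}\omega_t(R)$ for $p\ge1$. This gives
$$\sum_{t\le T}\omega_t(\sqrt{V_T})\le C\sum_j2^{-2j/3}\le C.$$
The same scaling inequality then yields $\sqrt{V_T}\le CR_T$. ∎

## D Proof of the Lower Bound in Theorem 3.1

Normalize $G=\mu=1$. Put $R=c_0\min\{D,R_T\}$ for a small absolute constant $c_0$, and write $\omega_t=\omega_t(R)$. Then $R\le c_0$ and $\sum_{t\le T}\omega_t\le c_0^{2/3}$.

Throughout this section, $\langle g_t,z_t\rangle\ge0$ and $z_{t+1}$ is the projection of $z_t$ onto $g_t^\perp$. We will arrange that $\|x_0\|\le CR$, $\|g_t\|\le C$ and, for $s,t\le T$,
$$\langle g_s,x_t\rangle\le\langle g_t,x_t\rangle,\qquad\langle g_t,x_t\rangle\ge c\|x_t\|^2,\qquad\langle g_T,x_T\rangle\ge cR/\sqrt{\Lambda_T}.\tag{15}$$
The lower bound then follows from Lemma A.2 and rescaling, applied to
$$f(x)=\max\{c\|x\|^2,\ \max_s\langle g_s,x\rangle\}.$$

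### D.1 The Case $R^2(T+1)\le1$

Let $m=\lceil\Lambda_T/2\rceil$, $n=T-m\ge0$, $\delta=R/\sqrt{T+1}$ and $\zeta=R/\sqrt m\ge\delta$. With orthonormal vectors $e_i,e_j',e_j''$, take
$$x_0=\delta\sum_{i=0}^{n-1}e_i+\zeta\sum_{j=1}^m(e_j'+e_j''),$$
$$g_t=e_t\ \ (t<n),\qquad g_n=\frac\delta{m\zeta}\sum_je_j'',\qquad g_{n+j}=e_j'-\Big(1-\frac\delta\zeta\Big)e_j''.$$
For $r\le s$, the product $\langle g_s,z_r\rangle$ equals $\delta$ if $r\le n$ and $\zeta$ if $r>n$. For $r>s$ it is at most $\delta$.

Since $x_t$ averages $z_0,\dots,z_t$, this gives the first condition in (15). It also gives $\langle g_t,x_t\rangle\ge\delta\ge R^2\ge\|x_t\|^2/3$. The points $z_{n+1},\dots,z_T$ have total weight at least $1-e^{-1/2}$ in $x_T$, which gives the third condition.

**Remark D.1.** Use this example with $R=(T+1)^{-1/2}$. Replace the sampled loss by $(T+1)\|x\|^2$ with probability $1/(2T+2)$. The mean becomes $1$-strongly convex, and (3) still holds with a constant. With probability at least $1/2$ the new loss is never drawn. So the lower bound $cG^2/(\mu\sqrt{T\Lambda_T})$ also holds for strongly convex problems.

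### D.2 One Lap

In the remaining case the particle runs many laps. Each lap has two quarter turns, which keep $\|y_t\|$ small. They are followed by a nearly straight flight, which raises the *level* $u_t=\langle g_t,y_t\rangle$.

A trajectory up to time $n$ is *valid* if, for all $s,t\le n$:

- $\|g_t\|\le1$, and $y_t$ has nonnegative coordinates;
- the levels are positive and nondecreasing;
- $\langle g_s,y_t\rangle\le u_t$.

Write $y=y_n$, $u=u_n$, $S=\|z_{n+1}\|$ and $v=z_{n+1}/S$. Let $\epsilon$ be a small absolute constant. A valid trajectory is *$Y$-ready* if the following hold.

- **(R1)** $0.99Y\le\|y\|\le1.01Y$ and $\langle v,y\rangle\ge Y/2$.
- **(R2)** For $0\le h\le Y/10$, the vector $y+hv$ has nonnegative coordinates, and $\langle g_s,y+hv\rangle\le u$ for all $s\le n$.
- **(R3)** For all $s\le n$, $\langle v,y_s\rangle\le\frac{u_s}u\langle v,y\rangle$ and $\langle y,y_s\rangle\le(1+\epsilon^2)\frac{u_s}u\|y\|^2$.

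**Lemma D.2 (One lap).** Consider a $Y$-ready trajectory, and put $N=Y/(Sw_n)$. Suppose that
$$\epsilon^{-3}\le N\le2\Lambda_n,\qquad u/Y\le\epsilon^3,\qquad0\le\gamma\le\epsilon^3,\qquad N\gamma(u/Y)^2\le\epsilon^4.$$
Then it extends to a time $n'$ at which it is $Y'$-ready for every $Y'\in[Y,(1+\epsilon)Y]$. Moreover,
$$u_{n'}=(1+\gamma)u,\qquad n'-n\asymp N,\qquad W_{n'}-W_n\le2Y/S,$$
$$\log\frac S{\|z_{n'+1}\|}\le C\Big(\frac1{\epsilon N}+(1+N\gamma^2)\frac{u^2}{Y^2}\Big).$$

*Proof.* Rescale the weights and velocities so that $Y=S=1$. Then $w_n=1/N$ and $W_n\ge1/2$. As long as $W_{t-1}\le W_n+2$, the identity $w_t=W_{t-1}/\lambda_t$ gives $1/N\le w_t\le10/N$. We will use total weight $6/5+O(\epsilon)$, so this holds throughout. Constants in this proof do not depend on $\epsilon$. A *fresh* vector is a basis vector not used before.

*First turn.* Let $b$ be fresh and $m=\lceil\epsilon N\rceil$. Put $\phi_0=0$ and $\phi_j=4u+(\frac\pi2-4u)j/m$ for $1\le j\le m$. Let $g_{n+j}$ be the multiple of
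$$\nu_j=\sin\phi_j\,v-\cos\phi_j\,b$$
that has level $u$. Then $z_{n+j+1}$ has direction $\cos\phi_j\,v+\sin\phi_j\,b$, and step $j$ multiplies the speed by $\cos(\phi_j-\phi_{j-1})$. The total logarithmic loss is $O(u^2+1/m)$.

Along the turn, $\langle\nu_j,y_t\rangle$ increases until $t=n+j$ and is nonincreasing afterwards. Its maximum is at least $\langle\nu_j,y\rangle\ge\frac12\sin(4u)\ge u$, so $\|g_{n+j}\|\le1$. The turn ends at time $n_1$ at the point $o+H_1b$, where $o=y+hv$ and $h,H_1\asymp\epsilon$.

We have $0.99\le\|o\|\le1.02$ and $h\langle v,y\rangle\ge\epsilon^2\|y\|^2$. So (R2) and (R3) give
$$0\le\langle o,y_s\rangle\le\frac{u_s}u\|o\|^2\qquad(s\le n).\tag{16}$$

*Second turn.* Let $b'$ be fresh and $v'=\frac45b'-\frac35o/\|o\|$. Note that $\langle v,v'\rangle<0$. Turn from $b$ to $v'$ in the same way, at level $u$, with normals $\nu_j'=\sin\phi_j\,b-\cos\phi_j\,v'$. The gradients have norm at most one, because
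$$\langle\nu_j',y_{n_1}\rangle=H_1\sin\phi_j+\tfrac35\|o\|\cos\phi_j\ge c\epsilon\ge u.$$
The turn ends at time $n_2$ at the point $o+Hb+h'v'$, with $H-H_1\asymp\epsilon$ and $h'\asymp\epsilon$. The velocity is then $S'v'$, with $S'=1-O(\epsilon^2)$.

*Flight.* Let $n'$ be the first time at which $L=W_{n'}-W_{n_2}\ge6/5$, and put $\kappa=\gamma u/L$. For $n_2<t\le n'$ take
$$g_t=\alpha_tv'+\beta_tb-\tfrac12e_t,$$
where $e_t$ is fresh and $\alpha_t,\beta_t$ solve
$$\langle g_t,z_t\rangle=\kappa,\qquad\langle g_t,y_t\rangle=u+\kappa(W_t-W_{n_2}).\tag{17}$$
We show by induction that $\alpha_t,\beta_t\in[0,2u/H]$. The flight has at most $2N$ steps, each with $\eta_r\le4\kappa$. So the induction hypothesis and $N\gamma u^2\le\epsilon^4$ give
$$z_t=S'v'+O(\epsilon^3),\qquad\langle b,z_t\rangle\le0,\qquad\langle b,y_t\rangle=H+O(\epsilon^3).$$
The first equation in (17) reads $\alpha_t=(\kappa+\beta_t|\langle b,z_t\rangle|)/\langle v',z_t\rangle$. Substituting it into the second gives
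$$\beta_t=\frac uH\big(1+O(\epsilon^2)\big),\qquad0\le\alpha_t\le C\epsilon^3\frac uH.$$
This closes the induction and shows that $\|g_t\|\le1$. The flight has logarithmic loss $O(N\gamma^2u^2)$.

*Validity and (R2).* Continue the flight along its final direction for a distance $0.11$, at level $u_{n'}$. From time $n_1$ on, every point, including those of the continuation, has the form
$$y_{n_1}+pv'+(\text{a nonnegative combination of }b\text{ and the }e_t),\qquad0\le p\le1.4.\tag{18}$$
Its projection onto the coordinates used before the lap lies on the segment $[0,o]$. During the first turn, this projection lies on $[y,o]$. By (R2), all new points are therefore nonnegative, and all old gradients have value at most $u$ on them. We now check the new gradients.

- **First turn.** At old points use (R3) and $\langle\nu_j,y_{n+j}\rangle\ge\sin\phi_j\langle v,y\rangle$. At later points use (18), since $\nu_j$ has nonpositive inner product with $v'$, $b$ and every $e_t$.
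- **Second turn.** At an old point the value is at most $u\langle o,y_s\rangle/\|o\|^2$, which is at most $u_s$ by (16). The value is nondecreasing along the first turn and nonincreasing along the flight.
- **Flight.** These gradients have pairwise nonnegative inner products. Hence $\langle g_t,z_r\rangle\ge\kappa$ for $n_2<r\le t$, and $\langle g_t,z_r\rangle\le0$ for $r>t$. This settles all points from $n_2$ on. The value is nondecreasing along the second turn. Before that turn $\langle v',y_s\rangle\le0$, so the value is at most $\beta_tH_1\le u$ on the first turn and at most $0$ at old points.

*Conditions (R1) and (R3).* The final position and direction are $\hat y=o+\frac65v'+O(\epsilon)$ and $\hat v=v'+O(\epsilon)$. Condition (R1) follows from
$$\|o+\tfrac65v'\|\in[0.997,\,1.006],\qquad\langle v',o+\tfrac65v'\rangle\ge0.58.$$
Let $q\in\{\hat v,\hat y\}$. For $n_2\le s\le n'$,
$$\langle q,\hat y-y_s\rangle\ge\tfrac12(W_{n'}-W_s),\qquad(1-u_s/u_{n'})\langle q,\hat y\rangle\le2\gamma(W_{n'}-W_s).$$
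This gives (R3) on the flight. It also gives (R3) on the turns, whose points are within $O(\epsilon)$ of $y_{n_2}$.

On the old coordinates, $\hat v$ is a negative multiple of $o$, and $\hat y$ is a multiple of $o$ with factor in $[0,1/3]$. So (16) gives (R3) for $s\le n$. ∎

### D.3 The Case $R^2(T+1)>1$

We choose constants $\epsilon\gg c_1\gg c_2\gg c_0$, in this order. Below, $C$ does not depend on $c_0,c_1,c_2$.

**Targets.** Let $t_0$ be the first time with $R\Lambda_t\ge1$. Before that time $\omega_t=R^2$. So $t_0R^2\le c_0^{2/3}$ and $t_0\le T/2$. For $t_0\le t\le T$ define
$$\rho_t=R(R\Lambda_t)^{-1/3},\qquad\delta_t=\rho_t^2+\frac R{\sqrt{\Lambda_T}}\frac{W_t}{W_T}.$$
These satisfy
$$\sqrt{\omega_t}=\frac{\rho_t^2}R=\frac R{\Lambda_t\rho_t}\le R,\qquad\delta_t\le\frac{2R}{\sqrt{\Lambda_t}}\le2\rho_t,\qquad(t_0+1)\delta_{t_0}^2+\sum_{t=t_0}^T\delta_t^2\le CR^2.\tag{19}$$
The last bound uses $\sum_{t\le T}W_t\le\Lambda_TW_T$ and $W_{t_0}/W_T\le e^{-T/(2\Lambda_T)}$.

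Put $\bar W_t=\max\{W_{t_0},c_1W_t\}$ and
$$Y(t)=\max\{RW_{t_0},\,c_1W_t\rho_t\},\qquad U(t)=c_2\max\{W_{t_0}\delta_{t_0},\,(c_1W_t)^2\delta_t/W_t\}.$$
Both functions are nondecreasing, because $w_t$ is. Replacing $c_1W_t$ by $\bar W_t$ in these formulas does not change them. Hence $Y/\bar W$ and $U/\bar W^2$ are nonincreasing. Also
$$Y(t)\le\min\{R\bar W_t,\ 2W_t\rho_t\},\qquad U(t)\le c_2W_t\delta_t.$$

**Start.** With distinct basis vectors, take $x_0=Re+c_2\delta_{t_0}\sum_{i=0}^{t_0}e_i$ and $g_t=e_t$ for $t\le t_0$. Then $u_t=c_2\delta_{t_0}W_t$ and $z_{t_0+1}=Re$. By (19), $\|x_0\|^2\le(1+\epsilon^2)R^2$. Since $\langle e,y_s\rangle=RW_s$ and $\|y_s\|\le W_s\|x_0\|$, this trajectory is $Y(t_0)$-ready.

**Induction.** Set $n_{-1}=n_0=t_0$. Suppose that at time $n=n_k<T$ the trajectory is $Y$-ready, with
$$Y=Y(n_{k-1}),\qquad u=U(n_{k-1}),\qquad R/2\le S\le R,\qquad W_n-W_{n_{k-1}}\le4Y/R.$$
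Then $\bar W_n\le\bar W_{n_{k-1}}+4c_1Y/R\le(1+4c_1)\bar W_{n_{k-1}}$. Take $Y'=Y(n)$ and $1+\gamma=U(n)/u$. The bounds above give $Y'\le(1+\epsilon)Y$ and
$$\frac{c_1}{2\sqrt{\omega_n}}\le N\le2\Lambda_n,\qquad\gamma\le C\min\Big\{c_1,\frac N{\Lambda_n}\Big\},\qquad\frac uY\le\frac{2c_2\delta_n}{c_1\rho_n},\qquad\frac{Nu}Y\le\frac{2c_2\Lambda_n\delta_n}R.$$
By (19), $N\ge c_1/(2c_0)$, $u/Y\le4c_2/c_1$ and $N\gamma(u/Y)^2\le Cc_2^2$. So Lemma D.2 applies and defines $n_{k+1}$. The logarithmic loss of speed in this lap is at most
$$CN\Big(\frac{\omega_n}{c_1^2}+\frac{c_2^2}{c_1^3}\frac{\delta_n^2}{R^2}\Big).$$
The lap has length of order $N\le2\Lambda_n$, so $\omega_n\le C\omega_t$ and $\delta_n\le C\delta_t$ throughout it. By (19), the total loss over the laps ending before $T$ is at most
$$C\big(c_0^{2/3}/c_1^2+c_2^2/c_1^3\big)\le\log2.$$
Thus $S\ge R/2$ persists, and the induction continues until a lap reaches time $T$.

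**Conclusion.** For $t_0\le t\le T$ we have $\|y_t\|\le4Y(t)$ and $u_t\ge cU(t)$. Hence $\|x_t\|\le8\rho_t$ and $\langle g_t,x_t\rangle\ge c\delta_t$. For $t\le t_0$ we have $\langle g_t,x_t\rangle\ge cR^2$. Together with validity, this proves (15). ∎

## E Proof of Theorem 4.1 about IAM with Resets

Lemma A.1 gives
$$\Lambda_tF_t-\lambda_tF_{t-1}\le\sigma_t\sqrt{AF_t+B}\le\tfrac12F_t+\tfrac A2\sigma_t^2+\sqrt B\sigma_t.$$
With $\lambda_t=t/4$ and $U_t=(t+1)(t+2)F_t$, this becomes
$$U_t\le U_{t-1}+(t+1)(2A\sigma_t^2+4\sqrt B\sigma_t).$$
In particular, $U_1\le C(AD^2+\sqrt BD)$.

Let $n$ be a power of two and $D_n^2=\mathbb E\|x_n\|^2$. Because $z_{n+1}=x_n$, we have $\sum_{t=n+1}^{2n}\sigma_t^2\le D_n^2$. So for $n<t\le2n$,
$$U_t\le U_n+6nAD_n^2+12n^{3/2}\sqrt BD_n.\tag{20}$$
Using $D_n\le D$ and summing over epochs proves the first bound.

Under (4) we have $D_n^2\le2U_n/(\mu n^2)$. With $\kappa=A/\mu$, inequality (20) gives
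$$\sqrt{U_t}\le(1+6\kappa/n)\sqrt{U_n}+9\sqrt{nB/\mu}.\tag{21}$$
Let $n_0$ be the smallest power of two that is at least $\max\{1,\kappa\}$. We first check the second bound for $T\le n_0$.

If $\kappa>1$, then $T\le2\kappa$. The claim follows from the first bound and $\sqrt BD/\sqrt T\le B/(\mu T)+\mu D^2$.

If $\kappa\le1$, then $T=1$. On the ball, convexity gives $f(x)^2\le(Af(x)+B)\|x\|^2$. This implies both $f(x)\le AD^2+\sqrt BD$ and $f(x)\le2(Af(x)+B)/\mu$. Hence $f(x)\le C(A^2D^2+B)/\mu$, as required.

For $T>n_0$, iterate (21). The product of the factors $1+6\kappa/n$ over dyadic $n\ge n_0$ is at most $e^{12}$. Therefore
$$U_T\le C(U_{n_0}+TB/\mu)\le C(A^2D^2+TB)/\mu,$$
which is the second bound. ∎
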